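\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\At}{\widetilde{A}}

\title{A short proof of exponential convergence\\
for Shrink-Wrapping trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renegar's Shrink-Wrapping approach to Linear Programming (LP) moves a
strictly feasible point towards the optimum of a hyperbolic relaxation that
the point itself determines. For a non-degenerate LP, Zinchenko proved that
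trajectories started in a wedge around the central line converge
exponentially to that line, while the relaxed optima converge exponentially
to the LP optimum.

We give a short proof of this theorem. After a rescaling, the optimality
conditions become one equation whose Jacobian is the identity along the
central line, optimal vertex included. The theorem then follows from the
Implicit Function Theorem and one differential inequality, with explicit
rates.
\end{abstract}

\section{Introduction}

Let a linear program be given in standard form,
\[
\min_x\{c^Tx:\ Ax=b,\ x\in\R^n_+\},\tag{$LP$}
\]
with $A\in\R^{m\times n}$, $b\in\R^m$ and $c\in\R^n$. Each strictly feasible
point $d$ determines a convex cone containing the orthant, and hence a
relaxation of $LP$. If $x(d)$ solves this relaxation, the Shrink-Wrapping
trajectories are the solutions of $\dot d=x(d)-d$.

The cones in question go back to G\aa rding~\cite{Garding}, who proved that
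hyperbolicity cones are convex. They entered optimization through the work
of G\"uler~\cite{Guler}, and their derivative relaxations were studied by
Renegar~\cite{RenegarPoly}. The dynamics is also due to Renegar;
in~\cite{RenegarSwaths} he showed, for general hyperbolic programs, that the
relaxed optimal values increase along a trajectory to the true optimal
value. That result does not give a rate. The local behavior for LP was
analyzed by Zinchenko~\cite{Thesis,Zinchenko}. The main result
of~\cite{Zinchenko}, Theorem~4.6 there, says that a certain invariant
segment ending at the optimum, the central line, attracts nearby
trajectories exponentially fast.

The obstacle is that $x(d)$ need not be differentiable at the optimal
vertex. In~\cite{Zinchenko} the Jacobian of $x(d)$ on the central line is
found by implicit differentiation. The optimality conditions are then
linearized off the line and solved with the Sherman--Morrison formula, and
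the error of this Newton step is controlled near the vertex by Smale's
$\alpha$-theory, which requires bounds on derivatives of all orders.

We avoid all of these steps by dividing both $d$ and $x$, measured from the
vertex, by the position of $d$ along the central line. This is a blow-up, a
standard device for singular vector fields, and the thought of using one
here is not ours. Remark~4.10 of~\cite{Zinchenko} reports that spherical
coordinates were suggested in~\cite{Thesis}, notes that they work in a
three-variable example, and mentions the Implicit Function Theorem as
something one might try; the route is not pursued there. (We know the thesis
only through the accounts in~\cite{RenegarSwaths,Zinchenko}.) Our
contribution is a choice of variables and of equation for which the general
case needs only one second-order expansion and no matrix inversion. No
result of~\cite{RenegarSwaths,Thesis,Zinchenko} is assumed.

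In Section~\ref{SecBasics} we recall the relaxations; in
Section~\ref{SecSW} we fix the assumptions and coordinates; in
Section~\ref{SecTraj} we prove the convergence theorem,
Theorem~\ref{Main}, and read off the exact asymptotic rates.

\section{Basics}\label{SecBasics}

We keep the notation of~\cite{Zinchenko}. Thus $\one$ is the all-ones
vector, $x./d$ and $x.{\cdot}\,d$ are the componentwise ratio and product,
$[u;w]$ is $u$ stacked on $w$, and $E_j$ is the $j$th elementary symmetric
polynomial. Here $E_0=1$, and $E_j=0$ if $j$ exceeds the number of
variables. Norms are Euclidean, and smooth means $C^\infty$.

A homogeneous polynomial $p$ with $p(d)>0$ is \emph{hyperbolic} in direction
$d$ if, for each $x$, all roots of $t\mapsto p(x+td)$ are real. Its
\emph{hyperbolicity cone} consists of those $x$ for which all the roots are
negative. For $d\in\R^n_{++}$ and $0\le r<n$, the $r$th derivative of $E_n$
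along $d$ is a positive multiple of $E_{n-r}(x./d)$, and it is hyperbolic by
Rolle's theorem. Let $\K_{r,d}$ be the closure of its hyperbolicity cone. We
need only two classical properties of this set: convexity~\cite{Garding},
and its description by inequalities~\cite[Proposition~18 and
Theorem~20]{RenegarPoly}.

\begin{fct}\label{Cone}
The cone $\K_{r,d}$ is convex, and
\[
\K_{r,d}=\{x\in\R^n:\ E_j(x./d)\ge0,\ j=1,\ldots,n-r\}.
\]
\end{fct}

\noindent The \emph{hyperbolic relaxation} of $LP$ is the problem
\[
\min_x\{c^Tx:\ Ax=b,\ x\in\K_{r,d}\}.\tag{$HP_{r,d}$}
\]

\section{Shrink-Wrapping setting for LP}\label{SecSW}

\subsection{Main ingredients}

As in~\cite{Zinchenko}, we take $m\ge1$, $k=n-m\ge2$ and $r=n-m-1$, and
assume that
\begin{itemize}
\item[(A)] $A$ has rank $m$,
\item[(B)] $LP$ has a unique solution $x^*$, and exactly $m$ entries of
$x^*$ are non-zero.
\end{itemize}
Let the support $\B$ of $x^*$ be the last $m$ indices. A unique solution is
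a vertex, so the columns of $A$ indexed by $\B$ are independent. Hence, for
some $\At\in\R^{m\times k}$, the solutions of $Ax=b$ and $Ad=b$ are
\[
x=[\xi;\,x^*_\B+\At\xi],\qquad d=[\delta;\,x^*_\B+\At\delta],
\qquad \xi,\delta\in\R^k .
\]
The objective becomes $c^Tx^*+\widetilde c^{\,T}\xi$. All small
$\xi\ge\zero$ are $LP$-feasible, so uniqueness of $x^*$ forces
$\widetilde c>\zero$. Multiplying $x_i$ and $d_i$ by the same positive
constant changes neither $x./d$ nor the form of the dynamics, and we use
this freedom, as does~\cite{Zinchenko}, to arrange $\widetilde c=\one$.

Write $\xi(\delta)$ for the solution of $HP_{r,d}$ in these coordinates. Its
existence and uniqueness will be proved where we need them. The trajectories
are governed by
\begin{equation}\label{ODE}
\dot\delta=\xi(\delta)-\delta .
\end{equation}

Let $\Delta_{\max}=\sup\{\Delta>0:\ x^*_\B+\Delta\At\one>\zero\}$. The
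\emph{central line} is
$\mathcal L=\{\Delta\one:\ 0<\Delta<\Delta_{\max}\}$. Split
$\delta=\delta_\parallel+\delta_\perp$, where $\delta_\parallel=\Delta\one$
and $\one^T\delta_\perp=0$. For $\Delta_1\in(0,\Delta_{\max})$ and
$\epsilon>0$, the \emph{central wedge} is the open set
\[
\W=\{\delta\in\R^k:\ 0<\Delta<\Delta_1,\
\|\delta_\perp\|<\epsilon\|\delta_\parallel\|\}.
\]

From here on $\Delta_1\in(0,\Delta_{\max})$ is arbitrary but fixed, and
$J=[0,\Delta_1]$. The rates will be expressed through the affine function
\[
\sigma=\sigma(\Delta)=\one^T\big((x^*_\B+\Delta\At\one)./x^*_\B\big).
\]
It is positive on $J$, and $\sigma(0)=m$. We set
$M=\max_J\sigma=\max\{m,\sigma(\Delta_1)\}\ge1$.

\subsection{Choice of coordinates}

We introduce new variables $v$ and $y$ by
\[
\delta=\Delta(\one+v),\quad \one^Tv=0,\qquad\qquad \xi=\Delta y .
\]
The wedge becomes the cylinder $0<\Delta<\Delta_1$,
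$\|v\|<\epsilon\sqrt k$, and the relaxation asks us to minimize $\one^Ty$.
Moreover, $x./d=[z;w]$, where
\begin{equation}\label{zw}
z=y./(\one+v),\qquad
w=(x^*_\B+\Delta\At y)./\big(x^*_\B+\Delta\At(\one+v)\big).
\end{equation}
The factor $\Delta$ has cancelled from $z$. Consequently $z$ and $w$ are
smooth, and $w>\zero$, on a neighborhood of the \emph{compact} segment
\[
S=\{(\Delta,v,y):\ \Delta\in J,\ v=y=\zero\},
\]
which includes the value $\Delta=0$.

We write $O_j$ for any scalar or vector function, smooth near $S$, whose
Taylor expansion in $(v,y)$ at the origin has no terms of degree below $j$,
for each $\Delta\in J$. Differentiating an $O_j$ in $\Delta$ gives an $O_j$,
and differentiating it in $v$ or $y$ gives an $O_{j-1}$. By Taylor's theorem
and compactness, $\|O_j\|\le C\|(v,y)\|^j$ for small $(v,y)$. Here and
below, constants and thresholds for ``small'' $v,y$ are independent of
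$\Delta\in J$. The same notation applies to functions of $(\Delta,v)$ alone.

\section{On Shrink-Wrapping trajectories}\label{SecTraj}

\subsection{Relaxed optimum near central line}

\begin{prop}\label{Opt}
There is a smooth function
\begin{equation}\label{Y}
Y(\Delta,v)=-\frac{v}{\sigma}+O_2
\end{equation}
such that, for $0<\Delta\le\Delta_1$ and small $v$, the point $d$ is
strictly feasible and $HP_{r,d}$ has the unique solution
$\xi(\delta)=\Delta\,Y(\Delta,v)$.
\end{prop}

\begin{proof}
\emph{The constraint.} Let $F(\Delta,v,y)=E_{m+1}([z;w])/E_m(w)$. Since $w$
has only $m$ entries and $z=O_1$,
\[
F=\sum_{j=1}^{m+1}E_j(z)\,\frac{E_{m+1-j}(w)}{E_m(w)}
 =E_1(z)+E_2(z)\sum_{i=1}^m\frac1{w_i}+O_3 .
\]
By \eqref{zw} we have $z=y-v.{\cdot}\,y+O_3$ and $\sum_i1/w_i=\sigma+O_1$.
Therefore
\begin{equation}\label{F}
F=\one^Ty-v^Ty+\frac\sigma2\big((\one^Ty)^2-\|y\|^2\big)+O_3 .
\end{equation}

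\emph{The candidate.} Let $P=I-\one\one^T/k$. We look for a point at which
$F=0$ and $P\nabla_yF=\zero$. As the range of $P$ is orthogonal to $\one$,
these two conditions together are equivalent to the vanishing of
\[
H=\frac Fk\,\one-\frac1\sigma P\nabla_yF .
\]
From \eqref{F}, $F=\one^Ty+O_2$ and $P\nabla_yF=-v-\sigma Py+O_2$, so
\begin{equation}\label{H}
H=y+\frac v\sigma+O_2 .
\end{equation}
Thus $H=\zero$ and $\partial_yH=I$ on $S$, and the Implicit Function Theorem
solves $H=\zero$ for $y$ near each point of $S$. The local solutions agree
on overlaps, since $\|\partial_yH-I\|\le1/2$ near $S$ makes $H$ injective in
$y$ on a fixed ball about $\zero$. We obtain one smooth solution
$y=Y(\Delta,v)$ on a neighborhood of $J\times\{\zero\}$, with
$Y(\Delta,\zero)=\zero$ on $J$. So $Y=O_1$, and substituting it into
\eqref{H} gives \eqref{Y}.

\emph{Optimality.} At points of $S$ we have $z=\zero$ and, by \eqref{F},
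$\nabla_yF=\one$ and $\nabla^2_yF=\sigma(\one\one^T-I)$. Hence the following
open conditions hold on $S$, and so near $S$:
\begin{itemize}
\item[(i)] $\one+v$, $d_\B$, $w$ and $E_1([z;w]),\ldots,E_m([z;w])$ are
positive,
\item[(ii)] $\nabla_y^2F$ is negative definite on $\one^\perp$,
\item[(iii)] $\one^T\nabla_yF>0$.
\end{itemize}
Fix $\Delta\in(0,\Delta_1]$ and a small $v$, and regard $F$ as a function of
$y$. By (i) and Fact~\ref{Cone}, $d$ is strictly feasible, and a point $y$
near $Y$ is feasible for $HP_{r,d}$ exactly when $F(y)\ge0$. In particular
$Y$ is feasible. Since $F(Y)=0$ and $P\nabla_yF(Y)=\zero$, (ii) gives
$F(Y+h)<0$ for small non-zero $h\perp\one$. Then (iii) gives
$F(Y+h-s\one)<0$ for all small $h\perp\one$ and $s\ge0$, not both zero. In
other words, $Y$ is an isolated point of the set of feasible $y$ with
$\one^Ty\le\one^TY$. That set is convex, so it equals $\{Y\}$.
\end{proof}

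Taking $v=\zero$ shows that $\xi(\delta)=\zero$ on $\mathcal L$. This is the
defining property of the central line, whose discovery~\cite{Zinchenko}
credits to Renegar. The linear term in \eqref{Y} recovers the Jacobian
$-P/\sigma$ of~\cite[Proposition~4.3]{Zinchenko}, which is derived there
from the same splitting of $E_{m+1}$.

\medskip
Example:
\begin{itemize}
\item for $\min\{x_1+x_2:\ \one^Tx=3,\ x\in\R^3_+\}$, the running example
of~\cite{Zinchenko}, write $v=(u,-u)$. At $\Delta=0$ we have
$F=(1+z_1)(1+z_2)-1$, and $Y(0,v)=-v-(1-\sqrt{1-u^2})\,\one$. Hence
$\xi(\delta)=\sqrt{\delta_1\delta_2}\,\one-\delta+O(\Delta^2)$. The leading
term is homogeneous of degree one but not linear, so $\xi$ is not
differentiable at $\zero$, although $Y$ is smooth at $\Delta=0$.
\end{itemize}

\subsection{Trajectories near central line}

By Proposition~\ref{Opt}, the right-hand side of \eqref{ODE} is defined and
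smooth on $\W$ once $\epsilon$ is small. Write $\xi(t)=\xi(\delta(t))$. All
the quantities we wish to control obey the same inequality.

\begin{lem}\label{Rates}
There is $C>0$ such that, for all small $\epsilon$, every solution of
\eqref{ODE} in $\W$ satisfies
\[
\|\dot q+\lambda q\|\le C\,\|v\|\,\|q\|
\]
for each of the four pairs
\[
(q,\lambda)=(\Delta,1),\qquad \Big(v,\frac1\sigma\Big),\qquad
(\delta,1),\qquad \Big(\xi,\frac{m+1}\sigma\Big).
\]
\end{lem}

\begin{proof}
Equation \eqref{ODE} reads
$\dot\Delta(\one+v)+\Delta\dot v=\Delta(Y-\one-v)$. Let
$\bar Y=\one^TY/k$, which is $O_2$ by \eqref{Y}. Averaging the coordinates
and substituting back, we get
\[
\dot\Delta=\Delta(\bar Y-1)=-\Delta+\Delta\,O_2,\qquad
\dot v=Y-\bar Y(\one+v)=-\frac v\sigma+O_2 .
\]
This settles the first two pairs. For the third,
$\dot\delta+\delta=\xi=\Delta\,O_1$ and $\Delta\le\|\delta\|$.

For the fourth, write $\xi=-(\Delta/\sigma)v+\Delta R$ with $R=O_2$. Since
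$\dot v=O_1$, we have
$\dot R=\partial_\Delta R\,\dot\Delta+\partial_vR\,\dot v=O_2$, so the time
derivative of $\Delta R$ is $\Delta\,O_2$. Since $\sigma$ is affine with
$\sigma(0)=m$, the derivative of $\Delta/\sigma$ in $\Delta$ is
$m/\sigma^2$. Therefore
\[
\dot\xi=-\frac m{\sigma^2}\dot\Delta\,v-\frac\Delta\sigma\dot v+\Delta\,O_2
=\frac{m+1}{\sigma^2}\,\Delta v+\Delta\,O_2
=-\frac{m+1}\sigma\,\xi+\Delta\,O_2 .
\]
Finally, \eqref{Y} gives $\Delta\|v\|\le2M\|\xi\|$ for small $v$, so the
last term is bounded by a constant times $\|v\|\,\|\xi\|$.
\end{proof}

We can now prove the main result, which is~\cite[Theorem~4.6]{Zinchenko}
with its three unspecified positive exponents made explicit. In the
terminology of that paper, the first two inequalities below say that
$\delta(t)$ \emph{converges exponentially to} $\mathcal L$, and the third
that $\xi(t)$ \emph{converges exponentially to} $\zero$.

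\begin{thm}\label{Main}
For every $\Delta_1\in(0,\Delta_{\max})$ and $\kappa\in(0,1)$ there is
$\epsilon>0$ with the following property. If $\delta(0)\in\W$, then
\eqref{ODE} has a unique solution for all $t\ge0$, this solution stays in
$\W$, and
\begin{align*}
\frac{\|\delta_\perp(t)\|}{\|\delta_\parallel(t)\|}
&\le\frac{\|\delta_\perp(0)\|}{\|\delta_\parallel(0)\|}\;e^{-\kappa t/M},\\
\|\delta(t)\|&\le\|\delta(0)\|\;e^{-\kappa t},\\
\|\xi(t)\|&\le\|\xi(0)\|\;e^{-\kappa(m+1)t/M}.
\end{align*}
\end{thm}

\begin{proof}
Take $\epsilon$ so small that Proposition~\ref{Opt} and Lemma~\ref{Rates}
apply and $C\epsilon\sqrt k\le(1-\kappa)/M$. Each $\lambda$ in the lemma is
at least $1/M$, so $C\|v\|\le(1-\kappa)\lambda$ on $\W$. Let $[0,T)$ be the
interval of the unique maximal solution in $\W$. On it, for each of the four
pairs, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Decay}
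\frac d{dt}\|q\|^2=-2\lambda\|q\|^2+2q^T(\dot q+\lambda q)
\le-2\kappa\lambda\|q\|^2 .
\end{equation}
In particular $\Delta$ and $\|v\|$ do not increase. The lemma also gives
$\dot\Delta\ge-2\Delta$. If $T$ were finite, the solution would therefore
remain in the compact subset
\[
\Delta(0)e^{-2T}\le\Delta\le\Delta(0),\qquad \|v\|\le\|v(0)\|
\]
of $\W$, contradicting maximality. So $T=\infty$. The three bounds follow by
integrating \eqref{Decay} for $q=v,\delta,\xi$, using $\sigma\le M$ and
$\|\delta_\perp\|/\|\delta_\parallel\|=\|v\|/\sqrt k$.
\end{proof}

\begin{rem}
The estimate $\|\xi\|=O(\|\delta_\perp\|)$ alone gives the third inequality
only up to a constant factor. The theorem of~\cite{Zinchenko} is stated with
factor one, which is why we differentiate $\xi$ in Lemma~\ref{Rates}.
\end{rem}

Since the lemma is two-sided, it also identifies the true asymptotic rates.

\begin{cor}
In Theorem~\ref{Main}, if $\delta(0)\notin\mathcal L$, then as $t\to\infty$
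\[
\frac1t\ln\frac{\|\delta_\perp(t)\|}{\|\delta_\parallel(t)\|}\to-\frac1m,
\qquad \frac1t\ln\|\delta(t)\|\to-1,
\qquad \frac1t\ln\|\xi(t)\|\to-1-\frac1m .
\]
\end{cor}

\begin{proof}
As $\|\dot v\|$ is at most a constant times $\|v\|$, the vector $v$ never
vanishes, and by \eqref{Y} neither does $\xi$. Lemma~\ref{Rates} then gives
$\big|\frac d{dt}\ln\|q\|+\lambda\big|\le C\|v\|$. By the theorem,
$v\to\zero$ and $\sigma\to m$. Averaging over $[0,t]$ finishes the proof.
\end{proof}

\section{Conclusion}

The singularity of the Shrink-Wrapping dynamics at a non-degenerate optimal
vertex disappears when the hyperbolicity direction and the relaxed optimum
are measured on the same scale $\Delta$. The relaxed optimum is then the
solution of $y+v/\sigma+O_2=\zero$, uniformly up to the vertex, and
exponential convergence follows by differentiation. The asymptotic exponents
depend on the LP only through $m$. In particular, the relaxed optima approach
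$x^*$ with exponent $1+1/m$, against $1$ for the trajectory itself, in line
with the faster convergence observed numerically in~\cite{Zinchenko}.

\end{document}
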